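\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\prop}{\mathtt{p}}
\newcommand{\propvar}{\mathtt{q}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\sat}{\mathcal{S}}

\title{Short Proofs for the Complexity of\\ HyperQPTL Satisfiability and of HyperQPTL$^+$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regaud and Zimmermann proved that HyperQPTL satisfiability is $\Sigma^2_1$-complete, and that satisfiability, finite-state satisfiability, and model-checking for HyperQPTL$^+$ are equivalent to truth in third-order arithmetic.
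Their argument relies on an implementation of addition and multiplication in HyperLTL, on Skolem functions, and on the complexity of second-order HyperLTL.

We prove the same four results, with polynomial-time reductions, using none of these tools.
One translation out of arithmetic gives all lower bounds, and the upper bounds follow by writing down the semantics in arithmetic.
\end{abstract}

\section{Introduction}

A hyperproperty~\cite{CS10} constrains the set of executions of a system as a whole, as information-flow policies do.
The logic HyperLTL~\cite{CFKMRS14} specifies such properties by quantifying over traces.
Two of its extensions also quantify over propositions.
In HyperQPTL~\cite{Rabe16}, a quantified proposition receives one sequence of truth values, which all traces share.
In HyperQPTL$^+$~\cite{FHHT20}, its values may vary from trace to trace.
Three decision problems are commonly studied for these logics:
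\begin{itemize}
\item \emph{Satisfiability} asks whether a given sentence holds in some nonempty set of traces.
\item \emph{Finite-state satisfiability} asks whether it holds in some finite transition system.
\item \emph{Model-checking} asks whether it holds in a given finite transition system.
\end{itemize}

HyperQPTL model-checking is decidable~\cite{Rabe16}, whereas HyperQPTL$^+$ model-checking is not~\cite{FHHT20}.
Regaud and Zimmermann~\cite{RZ} showed that satisfiability for HyperQPTL is $\Sigma^2_1$-complete and that each of the three problems for HyperQPTL$^+$ is equivalent to truth in third-order arithmetic.
Theirs is the only proof we know of, and it has three parts.
For $\Sigma^2_1$-hardness, they force a model to contain all sets of numbers, to mark them consistently, and to satisfy a HyperLTL sentence of Fortin et al.~\cite{FKTZ25} that implements addition and multiplication.
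For membership in $\Sigma^2_1$, they pass to a second semantics, Skolemize it, and guess the Skolem functions along with truth tables for the quantifier-free part.
For HyperQPTL$^+$, they translate to and from second-order HyperLTL~\cite{BFFM23} and then apply the three corresponding theorems of Frenkel and Zimmermann~\cite{FZ25,FRZ26} on that logic.

Here, we give a direct proof of all four results.
It uses only textbook facts on coding in arithmetic, and rests on three observations.
\begin{itemize}
\item \emph{Models need no axioms.}
We let every set of traces represent relations on $2^\nats$: a tuple is in a relation if \emph{some} trace carries both the tuple and a flag.
Sets of numbers are supplied by propositional quantifiers, so the model need not contain them.
Addition and multiplication are just two more relations, and are dealt with before any temporal logic appears.
\item \emph{One translation serves both logics.}
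In HyperQPTL, the relations are chosen once, with the model.
In HyperQPTL$^+$, they can be chosen again by quantifying their propositions.
This adds one clause to the translation and yields the other three lower bounds at once.
\item \emph{The semantics is already a definition in arithmetic.}
For HyperQPTL, the whole satisfaction relation over a model is one third-order object, which we guess and check against the semantic clauses.
For HyperQPTL$^+$, we unfold the clauses along the given sentence.
\end{itemize}
Section~\ref{sec:qptl} treats HyperQPTL and Section~\ref{sec:plus} treats HyperQPTL$^+$.
The equal expressiveness of HyperQPTL$^+$ and second-order HyperLTL, an intermediate result of~\cite{RZ}, is neither used nor reproved.

Several ingredients are borrowed.
Reading traces as sets of numbers, marking them by a proposition, and letting the choice of the model act as an existential third-order quantifier come from~\cite{FKTZ25,RZ}, as does the idea of looking up a tuple on an existentially quantified trace, used there for addition and multiplication.
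Our formulas for $\in$ and $<$ are those of~\cite{RZ}.
Finkbeiner et al.~\cite{FHHT20} already select a set of traces by a quantified proposition.
The recursion equations for $+$ and $\cdot$ are classical~\cite{Ded}, and so is the replacement of numbers by singletons~\cite{Thomas97}.
Characterizing satisfaction by its clauses is Tarski's method~\cite{Tarski}; the expansions of~\cite{FKTZ25,RZ} apply it to quantifier-free formulas.
That one can record the values of uniformly quantified propositions instead of updating the model was observed in~\cite{RZ}.
Finally, the proof of Lemma~\ref{lem:plusupper} follows the approach taken for second-order HyperLTL in~\cite{FZ25}.

\section{Preliminaries}

Let $\nats=\set{0,1,2,\ldots}$ and let $\ap$ be a nonempty finite set of propositions.
A \emph{trace} is a word $t=t(0)t(1)\cdots$ in $(2^\ap)^\omega$.
Its \emph{column} for $\prop\in\ap$ is $\col(t,\prop)=\set{i\mid \prop\in t(i)}$.
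For $Y\subseteq\nats$, we obtain $t[\prop\mapsto Y]$ from $t$ by overwriting this column with $Y$.
For a set $T$ of traces, let $T[\prop\mapsto Y]=\set{t[\prop\mapsto Y]\mid t\in T}$.
We call $T'$ a \emph{$\prop$-variant} of $T$ if $T'[\prop\mapsto\emptyset]=T[\prop\mapsto\emptyset]$, i.e., if both sets have the same projection to $\ap\setminus\set{\prop}$.
Each $T[\prop\mapsto Y]$ is a $\prop$-variant of $T$, and variants of nonempty sets are nonempty.

A \emph{transition system} $\tsys=(V,E,I,\lambda)$ is a finite directed graph $(V,E)$ in which each vertex has a successor, with a nonempty set $I\subseteq V$ and a labeling $\lambda\colon V\to 2^\ap$.
The nonempty set $\traces(\tsys)$ consists of the label sequences of the infinite paths starting in $I$.

\emph{Third-order arithmetic} is predicate logic over $(\nats,+,\cdot,<,\in)$ with quantifiers over numbers (type~0), sets of numbers (type~1), and sets of sets of numbers (type~2).
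Its truth problem asks whether a given sentence is true.
A \emph{$\Sigma^2_1$-formula} is a block of existential type~2 quantifiers followed by a formula with quantifiers of types 0 and 1 only.
The class $\Sigma^2_1$ consists of the subsets of $\nats$ defined by such formulas.
All reductions in this paper are polynomial-time many-one reductions, and two problems are \emph{equivalent} if each reduces to the other.
As in the reductions of~\cite{RZ}, the set $\ap$ may depend on the instance.
By Horner's rule, a first-order formula expressing $x=n$ can be computed in time polynomial in the binary length of $n$, so we use numerals freely.

For the upper bounds we need the usual coding.
We name propositions and trace variables by numbers, and let $\pair{\cdot,\cdot}$ be Cantor's pairing bijection.
A set $B\subseteq\nats$ is the same thing as the sequence of its columns $\col(B,n)=\set{i\mid\pair{n,i}\in B}$.
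Thus, a trace is a type~1 object whose columns outside $\ap$ are empty.
Sequences of traces, tuples of sets and numbers (taken as singletons), and functions on $\nats$ (taken as graphs) are of type~1 as well.
Sets of such objects are of type~2.
Reading a column, overwriting a column, forming a tuple, union, and difference are first-order definable.
We write these operations as terms, each of which can be eliminated with one quantifier of type~1.
Finally, computable relations on $\nats$ are first-order definable~\cite{Rogers}, which lets us speak about formulas via their G\"odel numbers.

\section{HyperQPTL}
\label{sec:qptl}

We first recall the logic, and then prove the lower and the upper bound for satisfiability.

\subsection{Syntax and Semantics}

Throughout, $Q$ stands for $\exists$ or $\forall$.
HyperQPTL formulas~\cite{Rabe16,FHHT20} have the form
\[
\phi ::= Q\pi.\ \phi \mid Q\propvar.\ \phi \mid \psi
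\qquad\qquad
\psi ::= \prop_\pi \mid \propvar \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \F\psi
\]
with $\prop,\propvar\in\ap$ and $\pi$ taken from a countable set of trace variables.
The other Boolean connectives and $\G\psi=\neg\F\neg\psi$ are abbreviations.
In a \emph{sentence}, each atom $\prop_\pi$ lies below a quantifier for $\pi$ and each atom $\propvar$ below a quantifier for $\propvar$.

An \emph{assignment} $\Pi$ maps trace variables to traces, and $\Pi[\pi\mapsto t]$ is $\Pi$ with the value of $\pi$ changed to $t$.
For a set $T$ of traces and $i\in\nats$, satisfaction is defined by
\[
\begin{array}{lcl}
T,\Pi,i\models\prop_\pi &\text{iff}& \prop\in\Pi(\pi)(i),\\
T,\Pi,i\models\propvar &\text{iff}& \forall t\in T\colon\ \propvar\in t(i),\\
T,\Pi,i\models\neg\psi &\text{iff}& T,\Pi,i\not\models\psi,\\
T,\Pi,i\models\psi_1\vee\psi_2 &\text{iff}& T,\Pi,i\models\psi_1 \text{ or } T,\Pi,i\models\psi_2,\\
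T,\Pi,i\models\X\psi &\text{iff}& T,\Pi,i+1\models\psi,\\
T,\Pi,i\models\F\psi &\text{iff}& \exists j\ge i\colon\ T,\Pi,j\models\psi,\\
T,\Pi,i\models Q\pi.\ \phi &\text{iff}& Qt\in T\colon\ T,\Pi[\pi\mapsto t],i\models\phi,\\
T,\Pi,i\models Q\propvar.\ \phi &\text{iff}& QY\subseteq\nats\colon\ T[\propvar\mapsto Y],\Pi,i\models\phi.
\end{array}
\]
The truth of a sentence does not depend on $\Pi$.
So we may take assignments to be total and start from the assignment $\Pi_\emptyset$ that maps every variable to $\emptyset^\omega$.
A nonempty set $T$ is a \emph{model} of a sentence $\phi$, written $T\models\phi$, if $T,\Pi_\emptyset,0\models\phi$.
We write $\tsys\models\phi$ for $\traces(\tsys)\models\phi$.

\subsection{HyperQPTL Satisfiability}

We begin by removing numbers and their operations from arithmetic.
We use \emph{set variables}, ranging over subsets of $\nats$, and \emph{relation variables} of any arity $k\ge1$, ranging over subsets of $(2^\nats)^k$.
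A \emph{flat formula} is a prenex formula over such variables with atoms of three kinds:
\begin{itemize}
\item $Y\sqcap Z$, meaning that $Y$ and $Z$ intersect,
\item $Y\prec Z$, meaning that some element of $Y$ is smaller than some element of $Z$, and
\item $R(Y_1,\ldots,Y_k)$.
\end{itemize}

\begin{lemma}
\label{lem:flat}
Every sentence $\xi$ of third-order arithmetic can be turned in polynomial time into a flat sentence with the same truth value.
If $\xi$ is a $\Sigma^2_1$-sentence, the result has the form $\exists R_1\ldots\exists R_m.\ \chi$, where $\chi$ has no relation quantifiers.
\end{lemma}

\begin{proof}
By naming subterms with additional number variables, we may assume that the atoms of $\xi$ have the forms $x<y$, $x\in Y$, $Y\in\mathcal{Y}$, $x+y=z$, and $x\cdot y=z$.
We view type~2 variables as unary relation variables and identify each number $n$ with $\set{n}$.
Let $A$ and $M$ be new ternary relation variables, and let $\mathit{rec}$ state that for all numbers $x,y,z$
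\begin{align*}
A(x,y,z)&\leftrightarrow (y=0\wedge z=x)\vee\exists y',z'.\ \big(y=y'+1\wedge A(x,y',z')\wedge z=z'+1\big),\\
M(x,y,z)&\leftrightarrow (y=0\wedge z=0)\vee\exists y',z'.\ \big(y=y'+1\wedge M(x,y',z')\wedge A(z',x,z)\big),
\end{align*}
where equality, zero, and successor are expressed by $<$.
By induction on $y$, the formula $\mathit{rec}$ holds exactly if $A$ and $M$, restricted to numbers, are the graphs of $+$ and $\cdot$.
Hence $\xi$ is equivalent to $\exists A.\ \exists M.\ (\mathit{rec}\wedge\xi')$, where $\xi'$ is $\xi$ with $A(x,y,z)$ and $M(x,y,z)$ in place of $x+y=z$ and $x\cdot y=z$.

Now replace $x\in Y$ by $x\sqcap Y$ and $x<y$ by $x\prec y$.
Turn each number variable $x$ into a set variable, and relativize its quantifier to $(x\sqcap x)\wedge\neg(x\prec x)$, which defines the singletons.
Finally, pass to prenex form, extracting the leading existential relation quantifiers of $\xi'$ first.
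\end{proof}

Next, we read values for the variables of a given flat formula off a set of traces and an assignment.
Each set variable $Y$ gets a proposition $\prop^Y$ and a trace variable $\pi_Y$.
Each $k$-ary relation variable $R$ gets propositions $\prop^{R,0},\ldots,\prop^{R,k}$, the first of which is its flag.
All these symbols are distinct, and $\ap$ contains all these propositions.
Every pair $(T,\Pi)$ determines the valuation $\alpha_{T,\Pi}$ that maps
\[
Y\ \text{ to }\ \col(\Pi(\pi_Y),\prop^Y)
\quad\text{and}\quad
R\ \text{ to }\ R^T=\big\{\big(\col(t,\prop^{R,1}),\ldots,\col(t,\prop^{R,k})\big)\ \big|\ t\in T,\ \prop^{R,0}\in t(0)\big\}.
\]
If $\propvar$ is not a proposition of $R$, then $R^T=R^{T[\propvar\mapsto\emptyset]}$. Therefore,
\begin{equation}
\label{eq:frame}
\text{passing from $T$ to a $\propvar$-variant can change $R^T$ only if $\propvar$ is a proposition of $R$.}
\end{equation}
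On the other hand, changing the propositions of $R$ one at a time can give it any value.

\begin{lemma}
\label{lem:store}
Let $T$ be nonempty, let $R$ be $k$-ary, and let $\mathcal{R}\subseteq(2^\nats)^k$.
There are sets $T=T_{-1},T_0,\ldots,T_k$ such that $T_j$ is a $\prop^{R,j}$-variant of $T_{j-1}$ for $0\le j\le k$, and $R^{T_k}=\mathcal{R}$.
\end{lemma}

\begin{proof}
Let $W=(\set{\nats}\times\mathcal{R})\cup\set{(\emptyset,\ldots,\emptyset)}$, a nonempty set of $(k+1)$-tuples, and put
\[
T_j=\set{t[\prop^{R,0}\mapsto w_0]\cdots[\prop^{R,j}\mapsto w_j]\mid t\in T,\ (w_0,\ldots,w_k)\in W}.
\]
Then $T_{-1}=T$, and emptying the column of $\prop^{R,j}$ makes $T_j$ and $T_{j-1}$ equal.
As $T$ is nonempty, every tuple in $W$ yields a trace in $T_k$.
Such a trace is flagged exactly if its tuple is in $\set{\nats}\times\mathcal{R}$. So $R^{T_k}=\mathcal{R}$.
\end{proof}

We now translate flat formulas without relation quantifiers.
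Writing $\widehat{Y}$ for the atom $(\prop^Y)_{\pi_Y}$, let
\begin{align*}
h(Y\sqcap Z)&=\F(\widehat{Y}\wedge\widehat{Z}),\\
h(Y\prec Z)&=\F(\widehat{Y}\wedge\X\F\widehat{Z}),\\
h(R(Y_1,\ldots,Y_k))&=\exists\pi.\ \Big(\prop^{R,0}_\pi\wedge\bigwedge\nolimits_{j=1}^k\G(\prop^{R,j}_\pi\leftrightarrow\widehat{Y_j})\Big),\\
h(QY.\ \chi)&=Q\prop^Y.\ Q\pi_Y.\ h(\chi).
\end{align*}
To translate a quantifier-free formula, we translate its atoms, with a fresh $\pi$ for each occurrence, and bring the resulting Boolean combination into prenex form.
This moves only trace quantifiers, all of which range over the same nonempty set, so the rules of first-order logic apply.
The function $h$ is computable in polynomial time.

\begin{lemma}
\label{lem:correct}
Let $\chi$ be a flat formula without relation quantifiers.
For all nonempty $T$ and all $\Pi$, we have $T,\Pi,0\models h(\chi)$ if and only if $\chi$ is true under $\alpha_{T,\Pi}$.
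\end{lemma}

\begin{proof}
For atoms, this restates the definitions of $\sqcap$, $\prec$, and $R^T$.
Hence it holds for quantifier-free $\chi$.
We proceed by induction on the number of quantifiers.

Let $\chi=Qv.\ \chi'$, so that $h(\chi)$ is a block of $Q$-quantifiers followed by $h(\chi')$.
Call $(T',\Pi')$ \emph{reachable} if it arises from $(T,\Pi)$ by instantiating this block; then $T'$ is nonempty.
The formula $h(\chi)$ holds exactly if $h(\chi')$ holds for some (if $Q=\exists$) or every (if $Q=\forall$) reachable pair.
By the induction hypothesis, it suffices to show:
\begin{equation}
\label{eq:reach}
\text{the reachable pairs determine exactly the valuations that differ from $\alpha_{T,\Pi}$ at most in $v$.}
\end{equation}
Here, $v$ is a set variable $Y$.
The block passes to a $\prop^Y$-variant of $T$ and then rebinds $\pi_Y$.
By~\eqref{eq:frame}, this affects no variable other than $Y$.
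To give $Y$ an arbitrary value $B\subseteq\nats$, pass to $T[\prop^Y\mapsto B]$ and bind $\pi_Y$ to any trace of that set.
\end{proof}

\begin{lemma}
\label{lem:lower}
Every set in $\Sigma^2_1$ reduces to HyperQPTL satisfiability.
\end{lemma}

\begin{proof}
Let the set be defined by the $\Sigma^2_1$-formula $\exists\mathcal{Y}_1\ldots\exists\mathcal{Y}_\ell.\ \xi(x)$.
Given $n$, apply Lemma~\ref{lem:flat} to $\exists\mathcal{Y}_1\ldots\exists\mathcal{Y}_\ell.\ \exists x.\ (x=n\wedge\xi(x))$.
This gives a flat sentence $\exists R_1\ldots\exists R_m.\ \chi$ that is true exactly if $n$ is in the set.
We output $h(\chi)$, which is a sentence because $\chi$ has no free set variables.

By Lemma~\ref{lem:correct}, a nonempty $T$ is a model of $h(\chi)$ if and only if the relations $R_1^T,\ldots,R_m^T$ satisfy $\chi$.
Every tuple of relations of the right arities arises in this way: start with any nonempty set of traces and apply Lemma~\ref{lem:store} to $R_1,\ldots,R_m$ in turn.
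By~\eqref{eq:frame}, no application disturbs the earlier ones.
Hence $h(\chi)$ is satisfiable if and only if $\exists R_1\ldots\exists R_m.\ \chi$ is true.
\end{proof}

For the upper bound, we guess a model together with its satisfaction relation.
That relation has a set of traces among its arguments, so its type appears to be too high.
However, each set that occurs during the evaluation can be named by two traces.

\begin{lemma}
\label{lem:upper}
The satisfiability problem for HyperQPTL belongs to $\Sigma^2_1$.
\end{lemma}

\begin{proof}
We view traces as subsets of $\nats$.
For traces $d$ (``delete'') and $a$ (``add''), let $t^{d,a}=(t\setminus d)\cup a$ and $T^{d,a}=\set{t^{d,a}\mid t\in T}$.
Comparing columns gives
\begin{equation}
\label{eq:mask}
T^{\emptyset,\emptyset}=T
\qquad\text{and}\qquad
T^{d,a}[\propvar\mapsto Y]=T^{\,d[\propvar\mapsto\nats],\,a[\propvar\mapsto Y]}.
\end{equation}
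Consider the following conditions on type~2 objects $T$ and $\sat$:
\[
\begin{array}{lcl}
\sat(\prop_\pi,d,a,\Pi,i)&\leftrightarrow& i\in\col(\Pi(\pi),\prop),\\
\sat(\propvar,d,a,\Pi,i)&\leftrightarrow& \forall t\in T.\ i\in\col(t^{d,a},\propvar),\\
\sat(\neg\psi,d,a,\Pi,i)&\leftrightarrow& \neg\sat(\psi,d,a,\Pi,i),\\
\sat(\psi_1\vee\psi_2,d,a,\Pi,i)&\leftrightarrow& \sat(\psi_1,d,a,\Pi,i)\vee\sat(\psi_2,d,a,\Pi,i),\\
\sat(\X\psi,d,a,\Pi,i)&\leftrightarrow& \sat(\psi,d,a,\Pi,i+1),\\
\sat(\F\psi,d,a,\Pi,i)&\leftrightarrow& \exists j\ge i.\ \sat(\psi,d,a,\Pi,j),\\
\sat(Q\pi.\,\phi,d,a,\Pi,i)&\leftrightarrow& Qt\in T.\ \sat(\phi,d,a,\Pi[\pi\mapsto t^{d,a}],i),\\
\sat(Q\propvar.\,\phi,d,a,\Pi,i)&\leftrightarrow& QY.\ \sat(\phi,d[\propvar\mapsto\nats],a[\propvar\mapsto Y],\Pi,i).
\end{array}
\]
The last two lines are each included for $Q=\exists$ and for $Q=\forall$.
Let $\mathit{clauses}(\ap,T,\sat)$ say that these ten equivalences hold for all formulas, propositions, trace variables, and positions (type~0), and for all traces $d,a$ and assignments $\Pi$ (type~1), everything being over $\ap$.
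The syntactic operations on the left are computable on G\"odel numbers.
So $\mathit{clauses}$ is a single formula of arithmetic, with a code of $\ap$ as a number parameter, and it has no type~2 quantifiers.

Fix a set $T$ of traces over $\ap$.
By~\eqref{eq:mask}, the equivalences are precisely the clauses of the semantics for the sets $T^{d,a}$.
Hence they are satisfied by the relation given by
\[
\sat(\phi,d,a,\Pi,i)\quad\text{iff}\quad T^{d,a},\Pi,i\models\phi.
\]
Conversely, by induction on $\phi$, every $\sat$ that satisfies them agrees with this relation on all such tuples.
Therefore, a sentence $\phi$ over $\ap$ is satisfiable if and only if
\[
\exists T.\ \exists\sat.\ \big(\text{$T$ is a nonempty set of traces over $\ap$}\ \wedge\ \mathit{clauses}(\ap,T,\sat)\ \wedge\ \sat(\phi,\emptyset,\emptyset,\Pi_\emptyset,0)\big).
\]
Together with the decidable condition that $\phi$ is a sentence over $\ap$, this is a $\Sigma^2_1$-formula in the code of $(\ap,\phi)$.
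\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the first result.

\begin{theorem}[Regaud and Zimmermann~\cite{RZ}]
The satisfiability problem for HyperQPTL is complete for $\Sigma^2_1$ under polynomial-time reductions.
\end{theorem}

\section{HyperQPTL\boldmath$^+$}
\label{sec:plus}

We turn to non-uniform quantification, for which most of the work has already been done.

\subsection{Syntax and Semantics}

The formulas of HyperQPTL$^+$~\cite{FHHT20} are the HyperQPTL formulas without unlabeled atoms $\propvar$.
Only the clause for propositional quantifiers changes. It becomes
\[
T,\Pi,i\models Q\propvar.\ \phi\quad\text{iff}\quad T',\Pi,i\models\phi\ \text{ for some (if $Q=\exists$) or every (if $Q=\forall$) $\propvar$-variant $T'$ of $T$.}
\]
Sentences, models, and satisfaction by a transition system are defined as before.

\subsection{Satisfiability, Finite-State Satisfiability, and Model-Checking}

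The translation $h$ produces no unlabeled atoms, so its outputs are also HyperQPTL$^+$ formulas.
We extend it to all flat formulas by setting, for $k$-ary $R$,
\[
h(QR.\ \chi)=Q\prop^{R,0}\ldots Q\prop^{R,k}.\ h(\chi).
\]

\begin{lemma}
\label{lem:pluslower}
Truth in third-order arithmetic reduces to each of satisfiability, finite-state satisfiability, and model-checking for HyperQPTL$^+$.
\end{lemma}

\begin{proof}
We claim that, under the semantics of HyperQPTL$^+$, the equivalence in Lemma~\ref{lem:correct} holds for all flat formulas.
The quantifier-free case of the induction is unchanged.
So is the proof of~\eqref{eq:reach} for set variables: it used only that a quantifier for $\prop^Y$ always leads to a $\prop^Y$-variant and can lead to each $T[\prop^Y\mapsto B]$.
It remains to check~\eqref{eq:reach} when $v$ is a relation variable $R$.
The block $Q\prop^{R,0}\ldots Q\prop^{R,k}$ leaves $\Pi$ untouched, so by~\eqref{eq:frame} it affects no variable other than $R$.
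By Lemma~\ref{lem:store}, it can give $R$ any value.
This proves the claim.

Now let $\xi$ be a sentence of third-order arithmetic and let $\chi$ be the flat sentence from Lemma~\ref{lem:flat}.
By the claim, every nonempty set of traces is a model of $h(\chi)$ if $\xi$ is true, and none is if $\xi$ is false.
Thus $\xi\mapsto h(\chi)$ is a reduction to satisfiability and to finite-state satisfiability.
Pairing $h(\chi)$ with a one-vertex transition system gives a reduction to model-checking.
\end{proof}

\begin{lemma}
\label{lem:plusupper}
Satisfiability, finite-state satisfiability, and model-checking for HyperQPTL$^+$ each reduce to truth in third-order arithmetic.
\end{lemma}

\begin{proof}
For each HyperQPTL$^+$ formula $\phi$, define a formula $\sigma_\phi(T,\Pi,i)$ of arithmetic by
\begin{align*}
\sigma_{\prop_\pi}(T,\Pi,i)&\ =\ i\in\col(\Pi(\pi),\prop),\\
\sigma_{\X\psi}(T,\Pi,i)&\ =\ \sigma_\psi(T,\Pi,i+1),\\
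\sigma_{\F\psi}(T,\Pi,i)&\ =\ \exists j\ge i.\ \sigma_\psi(T,\Pi,j),\\
\sigma_{Q\pi.\,\phi}(T,\Pi,i)&\ =\ Qt\in T.\ \sigma_\phi(T,\Pi[\pi\mapsto t],i),\\
\sigma_{Q\propvar.\,\phi}(T,\Pi,i)&\ =\ QT'\sim_\propvar T.\ \sigma_\phi(T',\Pi,i),
\end{align*}
and by letting $\sigma$ commute with $\neg$ and $\vee$.
The guard $T'\sim_\propvar T$ says that $T'$ is a $\propvar$-variant of $T$:
\[
\forall s.\ \big((\exists t\in T.\ s=t[\propvar\mapsto\emptyset])\leftrightarrow(\exists t\in T'.\ s=t[\propvar\mapsto\emptyset])\big).
\]
These are the clauses of the semantics, so $\sigma_\phi(T,\Pi,i)$ expresses $T,\Pi,i\models\phi$.
We bind compound arguments such as $\Pi[\pi\mapsto t]$ to fresh variables.
Each clause then uses the translation of each immediate subformula once and adds a fixed amount of text, apart from numerals and variable names.
Hence $\sigma_\phi$ is computable in polynomial time.

A sentence $\phi$ is satisfiable if and only if
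\[
\exists T.\ \big(\text{$T$ is a nonempty set of traces over $\ap$}\ \wedge\ \sigma_\phi(T,\Pi_\emptyset,0)\big).
\]
For the other two problems, we take vertices to be numbers and describe a transition system by the type~1 objects $V$, $E$, $I$, and $L=\set{\pair{\prop,v}\mid\prop\in\lambda(v)}$.
Then $t\in\traces(\tsys)$ is expressed by
\[
\mathit{tr}(t)\ =\ \exists\rho\colon\nats\to\nats.\ \Big(\rho(0)\in I\wedge\forall i.\ \Big(\pair{\rho(i),\rho(i+1)}\in E\wedge\forall p.\ \big(\pair{p,i}\in t\leftrightarrow\pair{p,\rho(i)}\in L\big)\Big)\Big).
\]
Both problems are expressed by a sentence of the form
\[
\exists V,E,I,L.\ \exists T.\ \Big(\gamma\ \wedge\ \big(\forall t.\ (t\in T\leftrightarrow\mathit{tr}(t))\big)\ \wedge\ \sigma_\phi(T,\Pi_\emptyset,0)\Big).
\]
For model-checking, $\gamma$ fixes the four finite sets by listing their elements.
For finite-state satisfiability, $\gamma$ says that $V$ is bounded, that $\emptyset\neq I\subseteq V$, $E\subseteq V\times V$, and $L\subseteq\ap\times V$, and that each vertex has a successor.
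In both cases, $\gamma$ needs only number quantifiers and is computable in polynomial time.
\end{proof}

Lemmas~\ref{lem:pluslower} and~\ref{lem:plusupper} give the remaining three results.

\begin{theorem}[Regaud and Zimmermann~\cite{RZ}]
For HyperQPTL$^+$, each of satisfiability, finite-state satisfiability, and model-checking is polynomial-time equivalent to truth in third-order arithmetic.
\end{theorem}

\section{Conclusion}

We have given direct proofs that HyperQPTL satisfiability is $\Sigma^2_1$-complete and that the three problems for HyperQPTL$^+$ are equivalent to truth in third-order arithmetic.
The common translation also shows where the gap between the two logics comes from.
A set of traces stores arbitrary relations on $2^\nats$.
A uniform quantifier changes that set only in ways that type~1 objects can describe, so the model is the only type~2 choice.
Non-uniform quantifiers can replace any stored relation by any other, which is full third-order quantification.

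\end{document}
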